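\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\usepackage{enumitem}

\def\R{\mathbb{R}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\id{\mathrm{id}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\title{Linear quadratic turnpike beyond exact controllability: large-time expansion of the value function with fixed endpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the large-time value of a linear quadratic problem with prescribed initial and final states, for a well-posed linear system in Hilbert spaces. A\v{s}kovi\'c, Tr\'elat and Zidani obtained a two-term expansion for exactly controllable groups, with a bounded control operator and a coercive cost. We prove that the expansion holds with remainder $\mathrm{o}(1)$ for every convex quadratic cost, provided only that the problem is feasible for an interval of horizons and that the static problem, posed on the reachable steady states, has a solution. Under null controllability and a frequency inequality we compute the remainder exactly, which gives a third term and the exact decay rate. For convex costs that are coercive in the control and have an optimal steady state, these two conditions are also necessary for an exponential remainder from every initial state. For stabilizable and detectable systems with free final state, we remove the analyticity assumption made by the same authors.
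\end{abstract}

\section{Introduction and formulation of the problem}

\subsection{Setting}

When a linear system has to be transferred between two states over a long time, one expects the optimal cost to split into three parts: reaching the best steady state, staying there, and leaving it. This paper examines when that splitting is valid and how large the error is.

Let $X$, $U$, $Y$ be real Hilbert spaces and let $Z=Y\times U$. We consider the system
\begin{equation}\label{syst}
\dot y(t)=Ay(t)+Bu(t),
\end{equation}
where $A$ generates a $C_0$ semigroup on $X$ and $B\in L(U,D(A^*)')$ is admissible (see \cite{TW}). The system has an output $h$ with values in $Y$, and we set $w=(h,u)$. A \emph{trajectory} on an interval $I$ is a pair $(y,w)\in C(I,X)\times L^2_{\mathrm{loc}}(I,Z)$ made of a mild solution of \eqref{syst}, its output and its control. We assume that the system is well posed (see \cite{Staffans}), and use this through the following two properties.
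\begin{enumerate}[label=$\bf(W_\arabic*)$]
\item\label{W1} Trajectories form a vector space, stable under restriction, time translation, and concatenation at matching states.
\item\label{W2} Any $y(0)\in X$ and $u\in L^2([0,t],U)$ determine a unique trajectory on $[0,t]$, and $\sup_{[0,t]}\Vert y\Vert+\Vert w\Vert_{L^2(0,t)}\leq K_t(\Vert y(0)\Vert+\Vert u\Vert_{L^2(0,t)})$.
\end{enumerate}
The choice $h=y$ is always allowed. The running cost is an arbitrary continuous quadratic function
$$
\ell(w)=\tfrac12\langle Jw,w\rangle+\langle g,w\rangle+\ell_0,\qquad J=J^*\in L(Z),\quad g\in Z,\quad \ell_0\in\R .
$$
The main example is the \emph{tracking cost}, for which $h=y$ and
\begin{equation}\label{tracking}
\ell=\tfrac12\langle Q(y-y_d),y-y_d\rangle+\tfrac12\langle R(u-u_d),u-u_d\rangle .
\end{equation}
Our object of study is the value function
$$
V_T(y_0,y_1)=\inf\Big\{\int_0^T\ell(w)\,dt\ \Big|\ y(0)=y_0,\ y(T)=y_1\Big\},
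$$
where the infimum runs over trajectories and $\inf\emptyset=+\infty$.

We denote by $\Phi_tu$ the state reached from $0$ at time $t$ with the control $u$, and by $\cR_t$ the range of $\Phi_t$. The \emph{reachable space} is $\cR=\bigcup_{t>0}\cR_t$. Whenever complex numbers appear, spaces are complexified and quadratic forms are extended as Hermitian forms. The constants $C,c>0$ in the estimates do not depend on $T$ or on the endpoints.

\subsection{Turnpike and known expansions}

\subsubsection{Static problem}
A \emph{steady state} is a constant trajectory $(y,w)$. This amounts to $Ay+Bu=0$, the output being then constant by translation invariance. Since we do not assume controllability, some steady states may be out of reach. Let $\cS(y_0)$ be the set of steady states $(y,w)$ such that $y_0$ can be steered to $y$ in finite time. The \emph{static problem} is
\begin{equation}\label{static}
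\bar V=\min\{\ell(w)\mid (y,w)\in\cS(y_0)\}.
\end{equation}
A solution $(\bar y,\bar w)$ is called a turnpike. Throughout, $x_0=y_0-\bar y$ and $x_1=y_1-\bar y$.

\subsubsection{Earlier work}
For the tracking cost, A\v{s}kovi\'c, Tr\'elat and Zidani \cite[Theorem 1]{ATZ} proved that
\begin{equation}\label{ATZexp}
V_T(y_0,y_1)=T\bar V+S_f(y_0)-\langle\bar\lambda,x_0\rangle+S_b(y_1)+\langle\bar\lambda,x_1\rangle+\mathrm{O}(e^{-\nu T}),
\end{equation}
where $\bar\lambda$ is the static multiplier and $S_f$, $S_b$ are the costs of two stabilization problems. They assume that the system is exactly controllable, that $A$ generates a group, that $B$ is bounded, and that $Q$ and $R$ are coercive. This rules out heat equations and boundary controls. We know of no more general version of \eqref{ATZexp} in infinite dimension (see the survey \cite{TZ}). In finite dimension, related expansions are proved in \cite{EKPZ} for free final states and in \cite{ATZ2} for dissipative nonlinear problems.

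More is known about optimal trajectories. Exponential turnpike estimates in Hilbert spaces are proved in \cite{TZZ,GSS,NT}. Among these, \cite{NT} deals with admissible control operators, and \cite{GSS} allows a terminal constraint under exact controllability. Necessary conditions for free final states are given in \cite{GL}. For fixed endpoints in finite dimension, Pighin and Sakamoto \cite{PS} showed that controllability and a Hautus test on the imaginary axis suffice. Finally, two special cases of our problem have been studied for null controllable systems and the cost $\frac12\Vert u\Vert^2$: the case $y_1=0$ in \cite{PZ}, and the case $y_0=0$ with a stable semigroup in \cite{AG1,AG2}.

\section{Expansion of the value function. Main results}

\subsection{A preliminary comment}
In \cite{ATZ}, the group assumption serves to solve \eqref{syst} backward from $y_1$. Together with exact controllability, it provides two boundedly invertible solutions $P>0>N$ of the algebraic Riccati equation, and the dichotomy transformation of \cite{WK} can then be applied.

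We use neither Riccati equations nor the maximum principle. The backward problem is replaced by the cost of arriving at $y_1$ from the turnpike, which is the required supply of Willems \cite{Willems}. The gap $P-N$ survives as a scalar product on $\cR$. For the minimum energy problem, the idea of working in $\cR$ with such a scalar product is found in \cite{AG1}.

\subsection{Forward and backward problems}
Given a turnpike, we define the \emph{forward} and \emph{backward costs}
\begin{equation}\label{VfVb}
V_f(y_0)=\lim_{T\to+\infty}\big(V_T(y_0,\bar y)-T\bar V\big),\qquad
V_b(y_1)=\lim_{T\to+\infty}\big(V_T(\bar y,y_1)-T\bar V\big).
\end{equation}
Both expressions are nonincreasing in $T$, because one can wait at $\bar y$. The limits therefore exist in $[-\infty,+\infty]$. When they are finite, the \emph{remainder} is
$$
r_T(y_0,y_1)=V_T(y_0,y_1)-T\bar V-V_f(y_0)-V_b(y_1).
$$

A deviation from the turnpike is again a trajectory. We write it $\zeta=(z,w)$, denote its control by $v$, and set
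$$
a_I(\zeta,\zeta')=\int_I\langle Jw,w'\rangle\,dt,\qquad a_I(\zeta)=a_I(\zeta,\zeta).
$$
We omit $I$ when it is the whole interval of definition. We call $\zeta$ \emph{square integrable} if $z$ and $w$ are. The two stabilization costs are
\begin{align}
S_f(y_0)&=\inf\{\tfrac12a(\zeta)\mid \zeta\text{ square integrable on }[0,+\infty),\ z(0)=x_0\},\label{Sf}\\
S_b(y_1)&=\inf\{\tfrac12a(\zeta)\mid \zeta\text{ square integrable on }(-\infty,0],\ z(0)=x_1\}.\label{Sb}
\end{align}
Under the assumptions of \cite{ATZ}, these are the quantities in \eqref{ATZexp}, as one sees by reversing time in \eqref{Sb}.

\subsection{Main results}

The first theorem puts no structural condition on the system.

\begin{theorem}\label{thm1}
Let $y_0,y_1\in X$ be such that $V_T(y_0,y_1)<+\infty$ for all $T$ in some nonempty open interval. Then $\cS(y_0)$ is a nonempty affine space. Assume that \eqref{static} has a solution. Then $V_f(y_0)<+\infty$, $V_b(y_1)<+\infty$, and
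\begin{equation}\label{twoterm}
\lim_{T\to+\infty}\big(V_T(y_0,y_1)-T\bar V\big)=V_f(y_0)+V_b(y_1)\quad\text{in }[-\infty,+\infty).
\end{equation}
If $J\geq0$, both terms on the right are finite. Whenever they are finite,
\begin{equation}\label{sandwich}
-2\sqrt{\varepsilon_f(s)\varepsilon_b(t)}\leq r_{s+t}(y_0,y_1)\leq\varepsilon_f(s)+\varepsilon_b(t)
\end{equation}
for all large $s$ and $t$, where $\varepsilon_f(s)=V_s(y_0,\bar y)-s\bar V-V_f(y_0)$ and $\varepsilon_b(t)=V_t(\bar y,y_1)-t\bar V-V_b(y_1)$.
\end{theorem}

For a tracking cost with $Q,R\geq0$ in finite dimension, a static solution then always exists, so that feasibility alone implies the two-term expansion.

To obtain a rate, we introduce null controllability and a frequency inequality of the kind used in \cite{Willems,Yak,LW}.
\begin{enumerate}[label=$\bf(H_0)$]
\item\label{H0} There exists $\tau>0$ such that every state can be steered to $0$ in time $\tau$.
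\end{enumerate}
\begin{enumerate}[label=$\bf(H_F)$]
\item\label{HF} There exists $c>0$ such that $\langle Jw,w\rangle\geq c(\Vert x\Vert^2+\Vert w\Vert^2)$ whenever $\omega\in\R$ and $t\mapsto e^{i\omega t}(x,w)$ is a trajectory.
\end{enumerate}
For the tracking cost, \ref{HF} reads
$$
(i\omega-A)x=Bu\quad\Longrightarrow\quad\langle Qx,x\rangle+\langle Ru,u\rangle\geq c(\Vert x\Vert^2+\Vert u\Vert^2).
$$
It is obvious if $Q$ and $R$ are coercive, but it requires neither $Q\geq0$ nor detectability.

\begin{theorem}\label{thm2}
Assume \ref{H0} and \ref{HF}. Then \eqref{static} has a unique solution, which does not depend on $y_0$, and $\bar y\in\cR$. If $T\geq\tau$ and $y_1\notin\cR$, then $V_T(y_0,y_1)=+\infty$.

There exist $\bar\lambda\in X$, an exponentially stable $C_0$ semigroup $(E_t)_{t\geq0}$ on $X$, and a Hilbert norm $\Vert\cdot\Vert_\cR$ for which $\cR$ embeds continuously in $X$, such that the following holds for all $y_0\in X$, $y_1\in\cR$ and $T\geq\tau$.
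\begin{enumerate}[label=(\roman*)]
\item The costs $S_f(y_0)$ and $S_b(y_1)$ are finite, $S_f(y_1)+S_b(y_1)=\frac12\Vert x_1\Vert_\cR^2$, and
$$
V_f(y_0)=S_f(y_0)-\langle\bar\lambda,x_0\rangle,\qquad V_b(y_1)=S_b(y_1)+\langle\bar\lambda,x_1\rangle .
$$
\item We have $E_T\in L(X,\cR)$ and $\Vert E_T\Vert_{L(\cR)}<1$. Let $E_T^\dagger$ be the adjoint of $E_T$ in $L(\cR)$ and let $W_T=\id-E_TE_T^\dagger$. Then
\begin{equation}\label{exact}
r_T(y_0,y_1)=\tfrac12\big\Vert W_T^{-1/2}(x_1-E_Tx_0)\big\Vert_\cR^2-\tfrac12\Vert x_1\Vert_\cR^2 .
\end{equation}
\item With $\sigma(T)=\Vert E_T\Vert_{L(X,\cR)}$, we have the three-term expansion
\begin{equation}\label{three}
\begin{gathered}
V_T(y_0,y_1)=T\bar V+V_f(y_0)+V_b(y_1)-\langle E_Tx_0,x_1\rangle_\cR+\tilde r_T,\\
0\leq\tilde r_T\leq C\sigma(T)^2\big(\Vert x_0\Vert^2+\Vert x_1\Vert_\cR^2\big).
\end{gathered}
\end{equation}
\item Let $\rho(T)$ be the supremum of $|r_T|$ over $\Vert x_0\Vert\leq1$, $\Vert x_1\Vert_\cR\leq1$, and let $-\nu_*\in[-\infty,0)$ be the growth bound of $(E_t)$ on $X$. Then $\rho(T)=\sigma(T)+\mathrm{O}(\sigma(T)^2)$ and $T^{-1}\log\rho(T)\to-\nu_*$ as $T\to+\infty$.
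\end{enumerate}
\end{theorem}

In particular, \eqref{ATZexp} holds for every $\nu<\nu_*$, and it holds uniformly on bounded subsets of $X\times\cR$ for no $\nu>\nu_*$. Expanding $W_T^{-1}$ in a Neumann series gives a convergent expansion to all orders. The assumptions of \cite[Theorem 1]{ATZ} imply \ref{H0} and \ref{HF}. In that case $\cR=X$, $\Vert x\Vert_\cR^2=\langle(P-N)x,x\rangle$, and $(E_t)$ is generated by $A-BR^{-1}B^*P$.

The optimal solutions are also given by an exact formula. Its finite-dimensional form is classical (see \cite{WK,FMN}).

\begin{proposition}\label{prop}
Assume \ref{H0} and \ref{HF}. For $x_0\in X$, problem \eqref{Sf} has a unique minimizer $Fx_0$, whose state at time $t$ is $E_tx_0$. For $x_1\in\cR$, problem \eqref{Sb} has a unique minimizer $Gx_1$, whose state at time $-t$ is $E_t^\dagger x_1$ for $t\geq\tau$. For $T\geq\tau$, the unique optimal trajectory from $y_0$ to $y_1$ is
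$$
(y_T,w_T)(t)=(\bar y,\bar w)+(F\xi_0)(t)+(G\xi_1)(t-T),
$$
where $\xi_1=W_T^{-1}(x_1-E_Tx_0)$ and $\xi_0=x_0-E_T^\dagger\xi_1$. For $0<\nu<\nu_*$ and $t\in[0,T]$,
\begin{equation}\label{turnpike}
\Vert y_T(t)-\bar y\Vert\leq C_\nu\big(e^{-\nu t}\Vert x_0\Vert+e^{-\nu(T-t)}\Vert x_1\Vert_\cR\big).
\end{equation}
\end{proposition}

For the usual costs, such as \eqref{tracking} with $Q\geq0$ and $R$ coercive, the assumptions of Theorem \ref{thm2} cannot be weakened if every initial state is to be allowed.

\begin{theorem}\label{thm3}
Assume that $\langle Jw,w\rangle\geq c\Vert u\Vert^2$ for all $w=(h,u)\in Z$, and that $\ell$ attains its minimum $\bar V$ over all steady states at some $(\bar y,\bar w)$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item \ref{H0} and \ref{HF} hold.
\item For every $y_0\in X$, $V_T(y_0,\bar y)-T\bar V$ converges exponentially fast to a finite limit.
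\item For every $y_0\in X$, $V_T(y_0,\bar y)-T\bar V$ has a finite limit, and its distance to that limit is integrable near $T=+\infty$.
\end{enumerate}
Moreover, if \ref{H0} holds and \ref{HF} fails, then
\begin{equation}\label{gap}
\sup_{\Vert x_0\Vert\leq1}r_T(y_0,\bar y)\geq\frac cT\qquad\forall T\geq\tau .
\end{equation}
\end{theorem}

\begin{remark}\label{rem_heat}
Let $\Omega$ be a smooth bounded connected domain, let $\Gamma\subset\partial\Omega$ be open and nonempty, and let $\kappa\in\R$. The heat equation $\partial_ty=\Delta y+\kappa y$ with $y|_{\partial\Omega}=\mathbf 1_\Gamma u$ is well posed for $X=H^{-1}(\Omega)$ and $U=L^2(\Gamma)$ (see \cite{TW}). It satisfies \ref{H0} for every $\tau>0$ by \cite{LR}. Theorem \ref{thm2} thus applies when $Q$ and $R$ are coercive.

If $Q=0$ and $R$ is coercive, it applies exactly when $\kappa$ is not a Dirichlet eigenvalue of $-\Delta$. Indeed, $A$ is then selfadjoint and invertible, so $\Vert(i\omega-A)^{-1}B\Vert\leq\Vert A^{-1}B\Vert$. Otherwise, an element of $\ker A$ violates \ref{HF}. For $Q=0$, all four assumptions of \cite[Theorem 1]{ATZ} fail.
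\end{remark}

\begin{remark}\label{rem_sharp}
The examples of Section \ref{sec_ex} show the following.
\begin{enumerate}[label=(\arabic*)]
\item The order $1/T$ in \eqref{gap} is attained.
\item Without a static solution, $V_T-T\inf_{\cS(y_0)}\ell$ may tend to $+\infty$.
\item The convergence in \eqref{twoterm} can be arbitrarily slow for an exactly controllable system.
\item It can also be arbitrarily slow with $A$, $B$ bounded and $Q=\id$, $R=\id$.
\end{enumerate}
\end{remark}

\section{Proofs of the main results}

\subsection{Preliminary}\label{sec_prelim}
The sets $\mathcal K_{t,k}=\{\Phi_tv\mid\Vert v\Vert_{L^2}\leq k\}$ are convex and weakly compact, and they increase with $t$ and $k$. A trajectory on $[0,t]$ with $z(0)=0$ stays in one of them. Hence
\begin{equation}\label{meanR}
z(0)=0\quad\Longrightarrow\quad\int_0^tz(s)\,ds\in\cR_t .
\end{equation}

\begin{lemma}\label{lem_feas}
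Under the feasibility assumption of Theorem \ref{thm1}, there exists $(y_s,w_s)\in\cS(y_0)$ with $y_1-y_s\in\cR$. The set $\cS(y_0)$ consists of the steady states $(y,w)$ with $y-y_s\in\cR$, and each of them can be steered to $y_1$.
\end{lemma}

\begin{proof}
Let $[T_1,T_2]$, with $T_1<T_2$, consist of feasible horizons. It is covered by the sets
$$
I_k=\{T\in[T_1,T_2]\mid y_1-e^{TA}y_0\in\mathcal K_{T,k}\},\qquad k\in\mathbb N .
$$
Each $I_k$ is closed: view a control on $[0,T]$ as a control on $[0,T_2]$ that vanishes on $[0,T_2-T]$, and take weak limits. By Baire's theorem, some $I_k$ contains an interval $[\alpha,\beta]$ with $\alpha<\beta$. Set
$$
q=\frac1{\beta-\alpha}\int_\alpha^\beta e^{tA}y_0\,dt,\qquad\text{so that}\qquad Aq=\frac{e^{\beta A}y_0-e^{\alpha A}y_0}{\beta-\alpha}.
$$
Then $y_1-q\in\mathcal K_{\beta,k}$ and $Aq\in\cR_\beta$. Take a trajectory from $0$ to $Aq$ on $[0,\beta]$, with state $z$ and control $v$. Integrating \eqref{syst} gives $Aq=A\int_0^\beta z+B\int_0^\beta v$. Thus $y_s=q-\int_0^\beta z$ is steady for the control $-\int_0^\beta v$. By \eqref{meanR}, $y_1-y_s\in\cR_\beta$. Since also $y_1-e^{\beta A}y_0\in\cR_\beta$, we get $y_s-e^{\beta A}y_0\in\cR_\beta$, which means that $y_0$ can be steered to $y_s$.

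Two elements of $\cS(y_0)$ can be reached from $y_0$ at a common time, so their states differ by an element of $\cR$. Conversely, a steady state $y$ can be steered to any point of $y+\cR$, by adding to it a trajectory issued from $0$. The remaining claims follow.
\end{proof}

A \emph{loop} is a trajectory on $\R$ with compact support. Let $n$ be a loop, or more generally a trajectory on $\R$ whose norms in $C\times L^2$ on the intervals $[k,k+1]$, $k\in\mathbb Z$, are summable. Let $\hat n(\omega)=\int e^{-i\omega t}n(t)\,dt$. On a compact interval, trajectories form a closed subspace of $C\times L^2$ by \ref{W2}. Taking a Bochner integral in that subspace, we find that
\begin{equation}\label{fourier}
t\mapsto\int_\R e^{i\omega s}n(t-s)\,ds=e^{i\omega t}\hat n(\omega)\quad\text{is a trajectory.}
\end{equation}

Now let $(\bar y,\bar w)$ solve \eqref{static}. The excess cost of a deviation $\zeta$ on $[0,T]$ is
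$$
\mathcal C(\zeta)=\int_0^T\big(\ell(\bar w+w)-\bar V\big)\,dt=\tfrac12a(\zeta)+\Lambda(\zeta),\qquad\Lambda(\zeta)=\int\langle J\bar w+g,w\rangle\,dt .
$$
If $n$ is a loop, then $\hat n(0)$ is a steady state by \eqref{fourier}, and its state lies in $\cR$ by \eqref{meanR}. So the line $(\bar y,\bar w)+\R\,\hat n(0)$ lies in $\cS(y_0)$, and optimality gives
\begin{equation}\label{null}
\Lambda(n)=0\quad\text{for every loop }n .
\end{equation}

\subsection{Proof of Theorem \ref{thm1}}
By Lemma \ref{lem_feas}, $V_f(y_0)<+\infty$ and $V_b(y_1)<+\infty$. By \eqref{null}, $\Lambda$ is constant on the trajectories from $x_0$ to $0$, whatever their duration, and likewise on those from $0$ to $x_1$. Hence both costs are finite if $J\geq0$.

Concatenation gives $V_{s+t}(y_0,y_1)\leq V_s(y_0,\bar y)+V_t(\bar y,y_1)$. This proves \eqref{twoterm} when one of the two costs is $-\infty$. Otherwise it proves the upper bound in \eqref{sandwich}, and only the lower bound remains.

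Let $T=s+t$. Take a trajectory $f$ from $x_0$ to $0$ on $[0,s]$ and a trajectory $b$ from $0$ to $x_1$ on $[s,T]$. Extend both by zero to $[0,T]$, and set
$$
\alpha=\mathcal C(f)-V_f(y_0)\geq0,\qquad\beta=\mathcal C(b)-V_b(y_1)\geq0 .
$$
Every trajectory from $x_0$ to $x_1$ on $[0,T]$ has the form $f+b+n$, where $n$ is a loop supported in $[0,T]$. For $\theta\in\R$, the trajectory $f+\theta n$ goes from $x_0$ to $0$, so its excess cost is at least $V_f(y_0)$. By \eqref{null}, this reads
$$
\alpha+\theta\,a(f,n)+\tfrac12\theta^2a(n)\geq0\qquad\forall\theta\in\R .
$$
Hence $a(n)\geq0$ and $|a(f,n)|\leq\sqrt{2\alpha\,a(n)}$. In the same way, $|a(b,n)|\leq\sqrt{2\beta\,a(n)}$. Since $a(f,b)=0$, we obtain
\begin{align*}
\mathcal C(f+b+n)-V_f(y_0)-V_b(y_1)&\geq\alpha+\beta-(\sqrt\alpha+\sqrt\beta)\sqrt{2a(n)}+\tfrac12a(n)\\
&\geq\alpha+\beta-(\sqrt\alpha+\sqrt\beta)^2=-2\sqrt{\alpha\beta}.
\end{align*}
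Take the infimum over $n$, then let $\alpha\to\varepsilon_f(s)$ and $\beta\to\varepsilon_b(t)$. This gives \eqref{sandwich}, and the choice $s=t=T/2$ gives \eqref{twoterm}. \qed

\subsection{Completion of the square}
The next lemma takes the place of the Riccati equation. Given a bounded quadratic form $p$ on $X$, we define, following \cite{Willems}, the dissipation of a trajectory by
$$
D_{[s,t]}(\zeta)=a_{[s,t]}(\zeta)+p(z(t))-p(z(s)).
$$
It is additive over adjacent intervals. We also set
$$
m_T(\xi)=\inf\{D_{[0,T]}(\zeta)\mid z(0)=0,\ z(T)=\xi\}.
$$

\begin{lemma}\label{lem_square}
Let $\bar\lambda\in X$. Let $F$ be a linear map that sends $x\in X$ to a trajectory on $[0,+\infty)$ issued from $x$, and that is continuous into $C\times L^2$ on compact intervals. Assume that, for all $t>0$, $x\in X$ and trajectories $\zeta$ on $[0,t]$:
\begin{enumerate}[label=(\arabic*)]
\item $D_{[0,t]}(\zeta)\geq0$ and $D_{[0,t]}(Fx)=0$;
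\item $D_{[0,t]}(\zeta)\geq c_t\Vert v\Vert_{L^2(0,t)}^2$ if $z(0)=0$, where $c_t>0$;
\item $\Lambda(\zeta)=\langle\bar\lambda,z(t)-z(0)\rangle$.
\end{enumerate}
Then the states $E_tx$ of $Fx$ define a $C_0$ semigroup. The function $m_T^{1/2}$ is a Hilbert norm on $\cR_T$, with continuous embedding in $X$, and $m_T$ is nonincreasing in $T$. The infimum of $D_{[0,T]}$ over trajectories from $x_0$ to $x_1$ is $m_T(x_1-E_Tx_0)$, and it has a unique minimizer when it is finite. Finally, with $\pi(x)=\frac12p(x)-\langle\bar\lambda,x\rangle$,
\begin{equation}\label{bellman}
V_T(y_0,y_1)=T\bar V+\pi(x_0)-\pi(x_1)+\tfrac12m_T(x_1-E_Tx_0).
\end{equation}
\end{lemma}

\begin{proof}
By (1) and the Cauchy--Schwarz inequality, $D_{[0,t]}(\zeta)=D_{[0,t]}(\zeta-Fz(0))$. This gives the value of the infimum. With (2), it also shows that $D_{[0,t]}(\zeta)=0$ only if $\zeta=Fz(0)$ on $[0,t]$. The translates of $Fx$ have zero dissipation by additivity. Hence $(Fx)(s+\cdot)=FE_sx$, which yields the semigroup law. Strong continuity holds because states are continuous.

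On trajectories issued from $0$, $D_{[0,T]}$ is a bounded coercive form in $v\in L^2([0,T],U)$, and $m_T^{1/2}$ is the corresponding quotient norm modulo $\ker\Phi_T$. This gives the Hilbert structure and the unique minimizer. Monotonicity follows by waiting at $0$. Lastly, (3) gives $\mathcal C(\zeta)=\pi(z(0))-\pi(z(T))+\frac12D_{[0,T]}(\zeta)$, whence \eqref{bellman}.
\end{proof}

\subsection{The forward problem under null controllability}\label{sec_forward}
In this subsection we assume \ref{H0}, the existence of a turnpike, and the following property: for every $t>0$ there is $c_t>0$ such that
\begin{equation}\label{legendre}
a(n)\geq c_t\Vert v\Vert^2_{L^2(0,t)}\quad\text{for every loop $n$ supported in }[0,+\infty),
\end{equation}
where $v$ is the control of $n$.

By \ref{H0}, $\cS(y_0)$ is the set of all steady states, and $e^{\tau A}X\subset\cR_\tau$. So every trajectory of duration at least $\tau$ ends in $\cR_\tau$. It follows that $\cR_T=\cR$ for $T\geq\tau$ (as in \cite{Seidman}), that $\bar y\in\cR$, and that $V_T(y_0,y_1)=+\infty$ if $T\geq\tau$ and $y_1\notin\cR$.

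Let $\zeta^x$ be the trajectory from $x$ to $0$ on $[0,\tau]$ whose control has least norm, extended by zero for $t\geq\tau$. It depends linearly on $x$, and continuously by the closed graph theorem. Define $\bar\lambda$ by $\langle\bar\lambda,x\rangle=-\Lambda(\zeta^x)$. Given a trajectory $\zeta$ on $[0,t]$, continue it by $\zeta^{z(t)}$ and subtract $\zeta^{z(0)}$. The result is a loop, so \eqref{null} gives condition (3) of Lemma \ref{lem_square}.

Let $\mathcal N$ be the space of loops supported in $[0,+\infty)$. By \eqref{legendre}, $a$ is a scalar product on $\mathcal N$. Let $\mathcal H$ be the completion. By \eqref{legendre} and \ref{W2}, the inclusion of $\mathcal N$ into the trajectories issued from $0$ extends to a linear map $\iota$ on $\mathcal H$, continuous into $C\times L^2$ on compact intervals. For the same reason, $|a(\zeta^x,n)|\leq C\Vert x\Vert\Vert n\Vert_{\mathcal H}$. Hence $a(\zeta^x,n)=-\langle n^x,n\rangle_{\mathcal H}$ for a bounded linear map $x\mapsto n^x\in\mathcal H$, and
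$$
a(\zeta^x+n)=p(x)+\Vert n-n^x\Vert_{\mathcal H}^2\quad(n\in\mathcal N),\qquad\text{where }p(x)=a(\zeta^x)-\Vert n^x\Vert^2_{\mathcal H}.
$$
Thus $p$ is a bounded quadratic form, and $p(x)$ is the infimum of $a$ over all trajectories that go from $x$ to $0$ in finite time. In particular,
\begin{equation}\label{Vfpi}
V_f(y_0)=\pi(x_0).
\end{equation}

Set $Fx=\zeta^x+\iota n^x$. Continuing a trajectory $\zeta$ on $[0,t]$ by an arbitrary trajectory from $z(t)$ to $0$ shows that $D_{[0,t]}(\zeta)\geq0$. If $z(0)=0$, the concatenation is a loop, and \eqref{legendre} gives condition (2). If $n_j\in\mathcal N$ tends to $n^x$, then
$$
0\leq D_{[0,t]}(\zeta^x+n_j)\leq a(\zeta^x+n_j)-p(x)\to0,
$$
so $D_{[0,t]}(Fx)=0$. Lemma \ref{lem_square} therefore applies.

For the moment, give $\cR$ the norm $m_\tau^{1/2}$. Since $E_\tau X\subset\cR$, the closed graph theorem gives $E_\tau\in L(X,\cR)$. Hence, for $T\geq\tau$,
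\begin{equation}\label{sigma}
c\Vert E_T\Vert_{L(X)}\leq\Vert E_T\Vert_{L(X,\cR)}\leq C\Vert E_{T-\tau}\Vert_{L(X)} .
\end{equation}
Let $\xi\in\cR$ and let $j\geq1$ be an integer. Let $\zeta$ be the minimizer for $m_{j\tau}(\xi)$, and set $d_k=z(k\tau)-E_\tau z((k-1)\tau)$. Applying Lemma \ref{lem_square} on each interval $[(k-1)\tau,k\tau]$, we get
\begin{equation}\label{duhamel}
\xi=\sum_{k=1}^jE_{(j-k)\tau}d_k,\qquad\sum_{k=1}^jm_\tau(d_k)\leq m_{j\tau}(\xi).
\end{equation}

\subsection{The scalar product on the reachable space}\label{sec_norm}
We now assume \ref{H0} and \ref{HF}. Taking $\omega=0$ shows that $\langle Jw,w\rangle$ is coercive on the closed subspace of steady states. So \eqref{static} has a unique solution. By \eqref{fourier}, \ref{HF} and Plancherel's theorem,
\begin{equation}\label{coercive}
a(n)\geq c\Vert n\Vert^2_{L^2(\R,X\times Z)}\quad\text{for every loop }n .
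\end{equation}
This implies \eqref{legendre}, so Section \ref{sec_forward} applies. By Fatou's lemma, it also gives $\Vert Fx\Vert_{L^2(0,+\infty)}\leq C\Vert x\Vert$. Datko's theorem \cite{Datko} states that a $C_0$ semigroup on a Hilbert space whose orbits are all square integrable is exponentially stable. Thus $(E_t)$ is exponentially stable.

By \eqref{sigma}, the sequence $\Vert E_{k\tau}\Vert_{L(\cR)}$ is square summable. Then \eqref{duhamel} and the Cauchy--Schwarz inequality give $m_\tau\leq Cm_{j\tau}$, with $C$ independent of $j$. The monotone limit
$$
\Vert\xi\Vert_\cR^2=\lim_{T\to+\infty}m_T(\xi)
$$
is therefore a quadratic form equivalent to $m_\tau$. This is the norm used on $\cR$ from now on, and \eqref{sigma} remains valid for it. For $T\geq\tau$ we have $\Vert\cdot\Vert_\cR^2\leq m_T\leq C\Vert\cdot\Vert_\cR^2$. So $m_T(\xi)=\langle W_T^{-1}\xi,\xi\rangle_\cR$ for a selfadjoint operator $W_T\in L(\cR)$ with $c\,\id\leq W_T\leq\id$.

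We claim that
\begin{equation}\label{gramian}
W_T=\id-E_TE_T^\dagger .
\end{equation}
For the controllability Gramians of a stable semigroup, an identity of this form is classical (see \cite{CMG}). To prove it here, split a trajectory on $[0,L+T]$ at time $L\geq\tau$. By Lemma \ref{lem_square},
$$
m_{L+T}(\xi)=\inf_{\eta\in\cR}\{m_L(\eta)+m_T(\xi-E_T\eta)\}.
$$
Taking the infimum over $L$ gives
\begin{equation}\label{dp}
\Vert\xi\Vert_\cR^2=\inf_{\eta\in\cR}\big\{\Vert\eta\Vert_\cR^2+m_T(\xi-E_T\eta)\big\}.
\end{equation}
Now take Legendre transforms, writing $\xi=E_T\eta+d$. For $\phi\in\cR$,
$$
\Vert\phi\Vert_\cR^2=\sup_{\eta,d\in\cR}\big\{2\langle\phi,E_T\eta+d\rangle_\cR-\Vert\eta\Vert_\cR^2-m_T(d)\big\}=\Vert E_T^\dagger\phi\Vert_\cR^2+\langle W_T\phi,\phi\rangle_\cR .
$$
This proves \eqref{gramian}. Substitution then shows that the infimum in \eqref{dp} is attained at $\eta=E_T^\dagger\xi$. By strict convexity, it is attained nowhere else.

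\subsection{Consequence: proof of Proposition \ref{prop}}
By \ref{W2}, every trajectory satisfies
\begin{equation}\label{pointwise}
\Vert z(t)\Vert\leq C\Vert\zeta\Vert_{L^2(t-1,t)} .
\end{equation}
So the state of a square integrable trajectory on a half-line tends to $0$ at infinity.

If $\zeta$ is admissible in \eqref{Sf}, it follows that $a(\zeta)=p(x_0)+\lim_{t\to+\infty}D_{[0,t]}(\zeta)$. Hence $Fx_0$ is the unique minimizer, and
\begin{equation}\label{Sfp}
S_f(y_0)=\tfrac12p(x_0).
\end{equation}

Let $\zeta$ be square integrable on $(-\infty,0]$, with $z(0)=\xi$. All its states lie in $\cR$. Letting $L\to+\infty$ in $D_{[-L,0]}(\zeta)\geq\Vert\xi-E_Lz(-L)\Vert_\cR^2$ gives
\begin{equation}\label{back}
D_{(-\infty,0]}(\zeta):=a(\zeta)+p(\xi)\geq\Vert\xi\Vert_\cR^2 .
\end{equation}
Conversely, let $\xi\in\cR$. By the definition of $\Vert\xi\Vert_\cR$, this lower bound is approached by trajectories $\zeta_j$ that vanish near $-\infty$ and end at $\xi$. By the parallelogram identity, $a(\zeta_j-\zeta_k)\to0$. These differences are loops. By \eqref{coercive} and \eqref{pointwise}, $\zeta_j$ therefore converges in $L^2$ to a trajectory that achieves equality in \eqref{back}. Thus
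\begin{equation}\label{Sbp}
S_b(y_1)=\tfrac12\Vert x_1\Vert_\cR^2-\tfrac12p(x_1).
\end{equation}

Let $\zeta$ be any trajectory achieving equality in \eqref{back}. Let $T\geq\tau$ and $\eta=z(-T)$. By \eqref{back} and \eqref{dp},
$$
\Vert\xi\Vert_\cR^2=D_{(-\infty,-T]}(\zeta)+D_{[-T,0]}(\zeta)\geq\Vert\eta\Vert_\cR^2+m_T(\xi-E_T\eta)\geq\Vert\xi\Vert_\cR^2 .
$$
So $\eta=E_T^\dagger\xi$ and $D_{[-T,0]}(\zeta)=m_T(W_T\xi)$. By Lemma \ref{lem_square}, this determines $\zeta$ on $[-T,0]$. The minimizer $G\xi$ is therefore unique.

The trajectory $F\xi_0+(G\xi_1)(\cdot-T)$ starts at $\xi_0+E_T^\dagger\xi_1=x_0$ and ends at $E_T\xi_0+\xi_1=E_Tx_0+W_T\xi_1=x_1$. Its dissipation on $[0,T]$ is $m_T(W_T\xi_1)=m_T(x_1-E_Tx_0)$, so it is the optimal one.

Finally, for $0\leq t\leq\tau$, the state of $G\xi_1$ at time $-t$ has $\cR$-norm at most $\Vert\xi_1\Vert_\cR$, by \eqref{back} and $D\geq0$. With \eqref{sigma}, its norm is at most $C_\nu e^{-\nu t}\Vert\xi_1\Vert_\cR$ for all $t\geq0$. Moreover,
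$$
\Vert\xi_1\Vert_\cR\leq C_\nu(\Vert x_1\Vert_\cR+e^{-\nu T}\Vert x_0\Vert),\qquad\Vert\xi_0\Vert\leq C_\nu(\Vert x_0\Vert+e^{-\nu T}\Vert x_1\Vert_\cR).
$$
This gives \eqref{turnpike}. \qed

\subsection{Proof of Theorem \ref{thm2}}
The preliminary assertions were proved in Sections \ref{sec_forward} and \ref{sec_norm}. Taking $y_0=\bar y$ in \eqref{bellman} gives $V_b(y_1)=\frac12\Vert x_1\Vert_\cR^2-\pi(x_1)$. With \eqref{Vfpi}, \eqref{Sfp} and \eqref{Sbp}, this proves (i). Subtracting $V_f(y_0)+V_b(y_1)$ from \eqref{bellman} and using \eqref{gramian} gives \eqref{exact}. The bound $\Vert E_T\Vert_{L(\cR)}<1$ follows from $W_T\geq c\,\id$. This proves (ii).

With $d=x_1-E_Tx_0$, formula \eqref{exact} becomes
$$
r_T+\langle E_Tx_0,x_1\rangle_\cR=\tfrac12\Vert E_Tx_0\Vert_\cR^2+\tfrac12\langle(W_T^{-1}-\id)d,d\rangle_\cR .
$$
The operator $W_T^{-1}-\id=W_T^{-1}E_TE_T^\dagger$ is nonnegative and has norm at most $C\sigma(T)^2$. This proves (iii). The supremum of $|\langle E_Tx_0,x_1\rangle_\cR|$ over the two unit balls is $\sigma(T)$, so (iv) follows from (iii) and \eqref{sigma}. \qed

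\subsection{Proof of Theorem \ref{thm3}}
Theorem \ref{thm2} shows that (a) implies (b), and (b) clearly implies (c).

We first show that (c) implies \ref{H0}, by a classical argument (see \cite{Fuhrmann}). Under (c), every state can be steered to $\bar y$ in finite time. By linearity, every state can be steered to $0$. The closed sets $\{x\mid e^{kA}x\in\mathcal K_{k,k}\}$, $k\geq1$, then cover $X$, so one of them has an interior point. For that $k$, the subspace $\{x\mid e^{kA}x\in\cR_k\}$ equals $X$, which is \ref{H0}.

Now assume that \ref{H0} holds and \ref{HF} fails. It remains to prove \eqref{gap} and to show that (c) fails. The assumption on $J$ implies \eqref{legendre}, so Section \ref{sec_forward} applies.

\emph{The semigroup $(E_t)$ is not exponentially stable.} Otherwise, choose $t$ with $\Vert E_t\Vert_{L(X)}\leq\frac12$. A trajectory $s\mapsto e^{i\omega s}(x,w)$ has dissipation $t\langle Jw,w\rangle$ on $[0,t]$, because $p(e^{i\omega t}x)=p(x)$. Lemma \ref{lem_square}, applied to real and imaginary parts, gives
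$$
\tfrac14\Vert x\Vert^2\leq\Vert e^{i\omega t}x-E_tx\Vert^2\leq Cm_t(e^{i\omega t}x-E_tx)\leq Ct\langle Jw,w\rangle .
$$
We also have $\Vert u\Vert^2\leq C\langle Jw,w\rangle$ by assumption, and $\Vert w\Vert\leq C(\Vert x\Vert+\Vert u\Vert)$ by \ref{W2}. No constant depends on $\omega$, so \ref{HF} holds, a contradiction.

\emph{The lower bound.} By \eqref{bellman} and \eqref{Vfpi}, we have $V_b(\bar y)=0$ and
$$
q_T(x):=2r_T(\bar y+x,\bar y)=m_T(E_Tx).
$$
For $T\geq\tau$, this is a bounded nonnegative quadratic form on $X$. It is nonincreasing in $T$, as noted after \eqref{VfVb}. For $\varphi$ in the complexification of $X$, apply \eqref{duhamel} to $\xi=E_{j\tau}\varphi$ and take the scalar product with $\varphi$ in $X$. This gives
\begin{equation}\label{dual}
|\langle\varphi,E_{j\tau}^*\varphi\rangle|^2\leq C\,q_{j\tau}(\varphi)\sum_{k=0}^{j-1}\Vert E_{k\tau}^*\varphi\Vert^2,
\end{equation}
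where $*$ is the adjoint in $X$ and $C$ does not depend on $j$.

The spectral radius of $E_\tau^*$ is at least $1$. A spectral value $\gamma$ of maximal modulus lies on the boundary of the spectrum, so it is an approximate eigenvalue: there are unit vectors $\varphi_l$ with $E_\tau^*\varphi_l-\gamma\varphi_l\to0$. Fix $j$ and let $l\to+\infty$ in \eqref{dual}. We obtain
$$
\sup_{\Vert x\Vert\leq1}q_{j\tau}(x)\geq\liminf_{l\to+\infty}q_{j\tau}(\varphi_l)\geq\frac{|\gamma|^{2j}}{C\sum_{k<j}|\gamma|^{2k}}\geq\frac1{Cj},
$$
since a real quadratic form and its Hermitian extension have the same norm. Monotonicity in $T$ now gives \eqref{gap}.

The same sequence $(\varphi_l)$ serves for every $j$. Hence the form $\int_\tau^{M\tau}q_T\,dT$ has norm at least $c\sum_{j=2}^M1/j$, which is unbounded in $M$. By the uniform boundedness principle, applied to the square roots of these forms, there is $x\in X$ with $\int_\tau^{+\infty}q_T(x)\,dT=+\infty$. So (c) fails. \qed

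\subsection{Examples for Remark \ref{rem_sharp}}\label{sec_ex}
(1) For $\dot y=u$ in $\R$, with $\ell=u^2/2$ and $\bar y=0$, we have $r_T(y_0,0)=y_0^2/(2T)$.

\smallskip\noindent
(2) Take $X=U=\ell^2(\mathbb N^*)$, $\dot y=u$, and the running cost $\frac12\sum_k(k^{-2}y_k-k^{-1})^2+\frac12\Vert u\Vert^2$. The static infimum is $0$ and is not attained. Solving each scalar problem gives $V_T(0,0)=\sum_k\tanh(T/(2k^2))$, which tends to $+\infty$.

\smallskip\noindent
(3) Take $X=U=L^2(0,+\infty)$, $(e^{tA}x)(s)=e^tx(s+t)$, $B=\id$, $\ell=\frac12\Vert u\Vert^2$ and $\bar y=0$. The controllability Gramian is $\frac12(e^{2T}-1)\,\id$. So the system is exactly controllable, and
$$
r_T(y_0,0)=V_T(y_0,0)=\frac1{1-e^{-2T}}\int_T^{+\infty}y_0(s)^2\,ds .
$$

\noindent
(4) Let $y_d=0$, $u_d=0$ and $y_0=0$, so that $\bar y=0$ and $\bar V=0$. Let $(T_k)_{k\geq1}$ be any sequence in $[1,+\infty)$ tending to $+\infty$. Let $A_k$ be a nilpotent Jordan block of size $n_k$, and let $B_k$ be a cyclic vector of norm $b_k\leq1$. Let $x^k$ be the state reached from $0$ at time $1$ with the control $1$.

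A control $v$ reaches $x^k$ at time $T\geq1$ if and only if $v(T-\cdot)-\mathbf 1_{[0,1]}$ is orthogonal in $L^2(0,T)$ to the polynomials of degree less than $n_k$. The least value of $\Vert v\Vert^2_{L^2}$ is thus the squared norm of the projection of $\mathbf 1_{[0,1]}$ on these polynomials. It does not depend on $b_k$. It tends to $1$ as $n_k\to+\infty$, and to $0$ as $T\to+\infty$.

Choose $n_k$ so that this value is at least $3/4$ at $T=T_k$. Choose a control that reaches $x^k$ in a longer time with $\Vert v\Vert_{L^2}^2\leq1/8$. Then choose $b_k$ so small that its state satisfies $\Vert z\Vert^2_{L^2}\leq1/8$. For this block, $r_{T_k}(0,x^k)\geq1/4$. In the direct sum of the blocks, $y_1=(2^{-k}x^k)_k$ is reachable in time $1$. The remainder $r_T(0,y_1)$ is the sum of the nonnegative terms $4^{-k}r_T(0,x^k)$. Hence $r_{T_k}(0,y_1)\geq4^{-k-1}$, however fast $T_k$ grows.

\section{An additional result for free final states}

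\subsection{Setting and result}
Let $V_T(y_0)=\inf_{y_1\in X}V_T(y_0,y_1)$. This function is expanded in \cite[Theorem 2]{ATZ} for analytic semigroups, and the conclusion of that paper asks whether analyticity can be dropped. The turnpike property itself is known for admissible control operators \cite{NT}. Lemma \ref{lem_square} gives the expansion directly, together with a variational formula for its constant term. We do not assume \ref{H0} here.

\begin{theorem}\label{thm4}
Consider the tracking cost with $Q\geq0$ and $R$ coercive. Assume that every $x\in X$ is the initial state of a square integrable trajectory on $[0,+\infty)$ (stabilizability). Assume also that $A+KQ^{1/2}$ generates an exponentially stable semigroup for some $K\in L(X)$ (detectability). Then $\ell$ has a unique minimizer $(\bar y,\bar w)$ among all steady states, with value $\bar V$. There exist $\bar\lambda\in X$ and $\nu>0$ such that, for every $y_0\in X$,
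$$
V_T(y_0)=T\bar V+S_f(y_0)-\langle\bar\lambda,x_0\rangle+\mu+\mathrm{O}(e^{-\nu T}),\qquad\mu=\inf_{y_1\in X}V_b(y_1)\in\R .
$$
\end{theorem}

\subsection{Proof of Theorem \ref{thm4}}
With $A_K=A+KQ^{1/2}$, we have
$$
e^{\theta A}x=e^{\theta A_K}x-\int_0^\theta e^{(\theta-s)A_K}KQ^{1/2}e^{sA}x\,ds .
$$
Along a trajectory, $e^{sA}z(0)=z(s)-\Phi_sv$. For a fixed large $\theta$, it follows that $\Vert z(\theta)\Vert\leq\frac12\Vert z(0)\Vert+Ca_{[0,\theta]}(\zeta)^{1/2}$. Applied to steady states, this shows that the static cost is coercive on them, so it has a unique minimizer. By iteration and \ref{W2}, it also gives
\begin{equation}\label{detect}
\Vert z(T)\Vert^2+\int_0^T\Vert z\Vert^2dt\leq C\big(\Vert z(0)\Vert^2+a_{[0,T]}(\zeta)\big)\qquad\forall T>0 .
\end{equation}

By \eqref{detect}, the square integrable trajectories on $[0,+\infty)$ form a Hilbert space for the squared norm $\Vert z(0)\Vert^2+a(\zeta)$. The map $\zeta\mapsto z(0)$ is onto $X$. Let $F$ be its right inverse of least norm, which is linear and bounded, and let $p(x)=a(Fx)=2S_f(\bar y+x)$.

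We check the conditions of Lemma \ref{lem_square}. Concatenation gives $D\geq0$, and $D_{[0,t]}(Fx)\leq a(Fx)-p(x)=0$. This is (1). Condition (2) holds because $p\geq0$, $Q\geq 0$ and $R$ is coercive. The identity $(Fx)(s+\cdot)=FE_sx$ and the semigroup law use only (1) and (2). By Datko's theorem, $\Vert E_t\Vert\leq Ce^{-\nu t}$ for some $\nu>0$, and the norms of $Fx$ on unit intervals decay exponentially. We can therefore define $\bar\lambda$ by $\langle\bar\lambda,x\rangle=-\Lambda(Fx)$. Given $\zeta$ on $[0,t]$, continue it by $Fz(t)$, subtract $Fz(0)$, and extend by zero to negative times. By \eqref{fourier}, the integral of the resulting trajectory $n$ is a steady state. Hence $\Lambda(n)=0$ by static optimality, which is (3).

Formula \eqref{bellman} is thus valid. By \eqref{detect}, $m_T(\xi)-p(\xi)\geq c\Vert\xi\Vert^2$. Therefore
$$
\psi_T(\xi):=V_T(\bar y,\bar y+\xi)-T\bar V=\tfrac12m_T(\xi)-\pi(\xi)\geq c\Vert\xi\Vert^2-C,\qquad\psi_T(0)=0 .
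$$
So $\mu_T=\inf\psi_T$ decreases to $\mu=\inf V_b$, which is finite. Writing $x_1=\xi+E_Tx_0$ in \eqref{bellman} gives
$$
V_T(y_0)-T\bar V-\pi(x_0)=\inf_{\xi\in X}\big\{\psi_T(\xi)+\pi(\xi)-\pi(\xi+E_Tx_0)\big\}.
$$
Let $\delta=\Vert E_Tx_0\Vert$. We have $|\pi(\xi)-\pi(\xi+E_Tx_0)|\leq C\delta(1+\delta+\Vert\xi\Vert)$. Comparison with $\xi=0$ shows that this infimum and the one defining $\mu_T$ can both be restricted to $\Vert\xi\Vert\leq C(1+\delta)$. Hence
\begin{equation}\label{freeest}
|V_T(y_0)-T\bar V-\pi(x_0)-\mu_T|\leq C\Vert E_Tx_0\Vert(1+\Vert E_Tx_0\Vert).
\end{equation}

It remains to estimate $\mu_T-\mu$. Split a trajectory issued from $\bar y$ at time $L$, and apply \eqref{freeest} to its second part. For large $T$, uniformly in $L$,
\begin{align*}
\mu_{L+T}&=\inf_{\eta\in X}\big\{\psi_L(\eta)+V_T(\bar y+\eta)-T\bar V\big\}\\
&\geq\mu_T+\inf_{\eta\in X}\big\{\tfrac12m_L(\eta)-C\Vert E_T\eta\Vert(1+\Vert E_T\eta\Vert)\big\}\geq\mu_T-Ce^{-2\nu T},
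\end{align*}
because $m_L(\eta)\geq c\Vert\eta\Vert^2$. Letting $L\to+\infty$ gives $0\leq\mu_T-\mu\leq Ce^{-2\nu T}$. Together with \eqref{freeest}, this proves the theorem. \qed

\section{Conclusion}
For convex quadratic costs and fixed endpoints, the two-term expansion needs only feasibility and the existence of a turnpike. Structural assumptions govern the size of the remainder. Under \ref{H0} and \ref{HF}, the remainder is an explicit function of the closed-loop semigroup acting on the reachable space. For the costs of Theorem \ref{thm3}, these two assumptions characterize exponential decay from every initial state, and if only \ref{HF} fails, the worst remainder is at least of order $1/T$.

\paragraph{Indefinite and singular costs}
Theorem \ref{thm2} allows any sign for $J$, whereas we proved the converse only when $\langle Jw,w\rangle\geq c\Vert u\Vert^2$. Some restriction is needed, since $\ell=0$ gives a zero remainder without \ref{HF}. We have not characterized exponential remainders for general $J$.

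\paragraph{Intermediate rates}
By Remark \ref{rem_sharp}, Theorem \ref{thm1} admits no general rate. For a given system, \eqref{sandwich} reduces the question to the two one-sided errors $\varepsilon_f$ and $\varepsilon_b$. It would be interesting to estimate them for the oscillating systems of \cite{ZT}, which have a polynomial turnpike property.

\end{document}
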